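\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,mathtools,amsthm,amssymb,enumitem,hyperref}

\title{Faster Multiclass Brier Calibration via Moving Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Swap}{\mathrm{Swap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\dep}{\mathrm{depth}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\begin{document}
\maketitle

\begin{abstract}
A forecaster repeatedly announces a distribution over $K$ outcomes, and an adversary picks the outcome. The \emph{squared calibration error} is the amount by which the forecaster's Brier score would drop if each prediction were replaced by the empirical distribution of the outcomes that followed it. For fixed $K$, rounding to a grid gives error $\tilde O(T^{1-2/(K+1)})$ after $T$ steps.

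We show that the minimax error is $T^{1-(4+o(1))/K}$, where $o(1)$ vanishes as $K$ grows. So the number of steps needed for a given accuracy is roughly the square root of what the grid needs. More generally, for every fixed $q\ge1$, an average $\ell_q$ calibration error of $\eps$ takes $\eps^{-(1+o(1))K/2}$ steps. The same method shows that the minimax swap regret of online linear optimization on the $d$-dimensional Euclidean ball is $T^{1-(4+o(1))/d}$, improving the bound $\tilde O(T^{1-2/(d+3)})$. The upper bounds reduce to counting how often a random convex function, whose $q$-th power is a submartingale, can rise from zero. We bound this count by covering the zero set with convex cells that are born and die as the function moves.
\end{abstract}

\section{Introduction}
This paper is about online prediction with $K$ possible outcomes. At each of $T$ steps a forecaster announces a probability vector and then sees the outcome. If the vector $p$ is announced $n_p$ times, and the outcomes at those steps have empirical distribution $\hat p$, the \emph{$\ell_q$ calibration error} is
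\begin{equation}\label{eq:cal}
  \Cal_q(T)\coloneqq\sum_p n_p\,|\hat p-p|^q ,
\end{equation}
where $|\cdot|$ is the Euclidean norm. We are mainly interested in $q=2$. This is the score of Foster and Vohra~\cite{FV98}. It is the reliability term of the Brier score, and it equals the swap regret of the forecaster under squared loss.

The standard forecaster rounds to a grid of mesh $\delta$. Rounding costs $O(\delta^2)$ per step, and each of the $\delta^{-(K-1)}$ grid points costs $O(\log T)$ in total. The best mesh gives $\E\,\Cal_2(T)=\tilde O(T^{1-2/(K+1)})$~\cite{FH23,FKO25}.

Qiao and Valiant~\cite{QV21} pointed out that a forecaster need not round. It may repeat an old prediction, far from its current belief, in order to cover up an old error. They asked how much this is worth. For two outcomes and $q=1$ it lowers the exponent from $2/3$~\cite{DDF25} to a number between $0.58008$ and $0.60791$~\cite{Noa26}. We answer the question for the squared error with many outcomes, to leading order in $K$: covering up is worth half of the dimension, and no more.

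\subsection{The Prediction Setting}
Outcomes are the basis vectors $e_1,\dots,e_K$ of $\R^K$. At step $t$ the forecaster picks a probability vector $p(t)$ and the adversary simultaneously picks an outcome $y(t)$. Both may randomize and may use all earlier steps. With $\Delta_p\coloneqq\sum_{t:p(t)=p}(y(t)-p)$ we have
\[
 \Cal_q(T)=\sum_p\Phi(\Delta_p,n_p),\qquad \Phi(b,n)\coloneqq |b|^q/n^{q-1},\quad \Phi(0,0)\coloneqq0 .
\]
Let $V_q(K,T)$ be the minimax value of $\E\,\Cal_q(T)$. The error is always that of the realized predictions.

We also consider online linear optimization on the Euclidean unit ball of $\R^d$. There a learner picks an action $a(t)$ and the adversary simultaneously picks a reward vector $y(t)$, both in the ball. With $S_a\coloneqq\sum_{t:a(t)=a}y(t)$, the swap regret is $\sum_a(|S_a|-a\cdot S_a)$. Let $\Swap(d,T)$ be its minimax expected value.

Asymptotic notation in $T$ or $\eps$ hides constants that depend on $K$, $d$ and $q$. A tilde also hides powers of $\log T$.

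\subsection{Obstacles Against Faster Rates}\label{sec:obstacle}
Three examples show what a better forecaster has to deal with.

\begin{example}[Concentrated error]
Suppose that all predictions are perfectly calibrated except one, which is used $\eps T$ times and is off by a constant. Then $\Cal_1$ and $\Cal_2$ are both of order $\eps T$. So a bound on $\Cal_1$ gives no better bound on $\Cal_2$. Since $\Cal_1$ can be forced to be $\tilde\Omega(T^{1-2/(K+2)})$ (Proposition~\ref{prop:lower}), no $\ell_1$ guarantee implies an improvement on the grid for $\Cal_2$.
\end{example}

\begin{example}[Covering up requires investment]
Suppose that a prediction carries error $(0,-\delta)$ in two coordinates, and that later steps can add nonnegative multiples of $(1,\delta)$ and then of $(-1,\delta)$. The error can be removed, but only by first letting it grow to $1/2$. If the second direction never arrives, the forecaster is left with a large, concentrated error. Squaring makes such rare failures expensive.
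\end{example}

\begin{example}[Convex position]
The paraboloid $z=|x|^2$ over $[0,1]^D$ contains about $\eps^{-D/2}$ points, each at distance $\eps$ from the convex hull of the others. If the outcome means run through these points, then none of them is close to an average of later ones. This suggests that half of the dimension has to be paid.
\end{example}

\subsection{Our Results}
\begin{theorem}\label{thm:main}
For every $q\ge1$ there is a constant $C_q$ such that, for all sufficiently large $K$,
\[
 \tilde\Omega\bigl(T^{1-2q/(K+2)}\bigr)\le V_q(K,T)\le O\bigl(T^{1-q/\kappa}\bigr),
 \qquad \kappa=\frac K2+C_q\frac{K}{\log K}.
\]
In particular, the minimax squared calibration error is $T^{1-(4+o(1))/K}$.
\end{theorem}

\begin{theorem}\label{thm:swap}
For all sufficiently large $d$,
\[
 \tilde\Omega\bigl(T^{1-4/(d+2)}\bigr)\le \Swap(d,T)\le O\bigl(T^{1-2/\kappa}\bigr),
 \qquad \kappa=\frac d2+C_2\frac{d}{\log d}.
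\]
\end{theorem}

Thus root mean squared error $\eps$ takes $\eps^{-(1+o(1))K/2}$ steps, where the grid takes about $\eps^{-(K+1)}$. Average swap regret $\eps$ on the ball takes $\eps^{-(1+o(1))d/4}$ steps, where the bound of~\cite{FKO25} gives about $\eps^{-(d+3)/2}$. Our main contribution is the upper bound for $q>1$. The lower bound is included to show that the leading constants are right. The upper bound rests on two ideas.

\paragraph{Gap functions.} We measure how well a point can be matched, in the $L^q$ sense, by an average of future outcome means whose weights are chosen online. This accounts for investments and their failures at once. The resulting function $h_t$ is convex, which controls its geometry. Its power $h_t^q$ is a submartingale, which controls its motion.

\paragraph{Moving cells.} We cover the zero set of $h_t$ by convex cells on which $h_t=O(r)$, and recurse inside each cell. A fixed convex function needs about $r^{-d/2}$ cells. We show that the moving function needs only $2^{O(d)}$ times as many over its whole history, provided that $1/r$ is a small power of $d$.

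\subsection{Related Work}
The minimax argument that lets a forecaster see the conditional mean of the next outcome is due to Hart~\cite{FV98,Har22}. Binary $\ell_1$ calibration has been studied through the sign preservation game of~\cite{QV21} and its variants~\cite{DDF25,Noa26}. For binary squared calibration see~\cite{FH23,FKO25,LSS25}.

Another line of work fixes the accuracy and lets the dimension grow~\cite{Pen25,FGMS25,FM26,Tan27}. Its horizons are exponential in $1/\eps$, so they give no polynomial rate in fixed dimension. We use its main tool at a single scale: Lemma~\ref{lem:epochs} relies on the harmonic weights and the Hilbert transform estimate of Fishelson and Mohri~\cite{FM26}. The martingale tests in that lemma are related to the fresh tests in~\cite{Tan27}, which are attributed there to Zou.

Our cells are versions of Macbeath regions~\cite{ELR70,BL88}. For a fixed body, Arya, da Fonseca and Mount~\cite{AFM24} count small Macbeath regions through the volumes of their polars. Section~\ref{sec:proof} is a dynamic version of that idea. The lower bound uses the early stopping trick of~\cite{QV21}. It also skips random parts of a tree, as in the swap regret lower bound of Peng and Rubinstein~\cite{PR24}.

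\subsection{Organization of the Paper}
Section~\ref{sec:gap} defines gap processes and derives Theorems~\ref{thm:main} and~\ref{thm:swap} from a bound on them. Section~\ref{sec:overview} outlines the proof of that bound, Section~\ref{sec:discuss} lists what remains open, and Section~\ref{sec:proof} gives the proof. The appendices contain the reduction, one deferred lemma, and the lower bound.

\section{Detour: Gap Processes}\label{sec:gap}
Fix a dimension $d$ and an exponent $q\ge1$.

\begin{definition}
An \emph{$\eps$-gap process} consists of an origin-symmetric convex body $B\subset\R^d$ and convex functions $h_0,h_1,\ldots\colon 2B\to[0,1]$, adapted to a filtration of finite $\sigma$-algebras, such that
\begin{enumerate}[label=(\roman*),nosep]
\item $h_t(x)^q$ is a submartingale for every $x\in 2B$;
\item $\sup_x|h_{t+1}(x)-h_t(x)|\le\eps$ for every $t$.
\end{enumerate}
A \emph{rise} is a pair of times $\sigma<\tau$ such that $h_\sigma(x)=0$ and $h_\tau(x)\ge\eps$ for some $x\in B$. The \emph{number of rises} is the largest length of a sequence of rises with $\sigma_1<\tau_1\le\sigma_2<\tau_2\le\cdots$. Let $J(\eps)$ be the supremum of its expectation over all $\eps$-gap processes.
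\end{definition}

Write $\|\cdot\|$ for the norm with unit ball $B$, and let $\Omega\coloneqq\frac32B$. A convex function from $2B$ to $[0,\Lambda]$ has subgradients of dual norm at most $2\Lambda$ on $\Omega$. In particular, each $h_t$ is $2$-Lipschitz there. Hence every rise causes an upcrossing of $[\eps/4,3\eps/4]$ at some point of a fixed $(\eps/8)$-net of $B$. Doob's upcrossing inequality, applied to $h_t^q$, gives the grid bound
\begin{equation}\label{eq:trivial}
 J(\eps)=O(\eps^{-d-q}).
\end{equation}

\subsection{Connection to Multiclass Prediction}
\begin{theorem}\label{thm:reduction}
Suppose that $J(\eps)=O(\eps^{-\alpha})$. Then $V_q(d,T)=O(T^{1-q/(\alpha+3q)})$. If $q=2$, then also $\Swap(d,T)=O(T^{1-2/(\alpha+6)})$.
\end{theorem}
The proof is in Appendix~\ref{app:reduction}.

\subsection{Upper Bounding the Number of Rises}
\begin{theorem}\label{thm:rises}
For every $q\ge1$ and all sufficiently large $d$, we have $J(\eps)=O(\eps^{-\alpha})$ with $\alpha=d/2+O_q(d/\log d)$.
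\end{theorem}

In the other direction, Appendix~\ref{app:lower} proves the following.

\begin{proposition}\label{prop:lower}
For every $K\ge3$ there is an oblivious adversary against which every forecaster has $\E\,\Cal_1(T)=\tilde\Omega(T^{1-2/(K+2)})$.
\end{proposition}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:swap}}
Both upper bounds follow from Theorems~\ref{thm:reduction} and~\ref{thm:rises}. Jensen's inequality gives $\E\,\Cal_q/T\ge(\E\,\Cal_1/T)^q$, so Proposition~\ref{prop:lower} yields the lower bound in Theorem~\ref{thm:main}.

For the lower bound in Theorem~\ref{thm:swap}, take $K=d$ and use the outcomes as reward vectors. Given an action $a$, let $\bar a$ be a nearest unit vector with nonnegative entries, and predict $p(a)\coloneqq\bar a/\|\bar a\|_1$. Suppose that $a$ is played $n$ times with empirical outcome distribution $\hat p$, and put $v=\hat p/|\hat p|$. Then
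\[
 |S_a|-a\cdot S_a=n|\hat p|(1-a\cdot v)\ge \frac{n}{2\sqrt d}|v-a|^2\ge\frac{n}{8\sqrt d}|v-\bar a|^2=\Omega\bigl(n|\hat p-p(a)|^2\bigr),
\]
because $v\mapsto v/\|v\|_1$ is Lipschitz on nonnegative unit vectors. Sum over $a$. Since $\Phi$ is subadditive, the swap regret is $\Omega(\Cal_2(T))$. \qed

\section{Overview of the Proof}\label{sec:overview}
\subsection{From Forecasting to Rises}
Suppose that the forecaster sees the mean $x_t$ of the next outcome. It opens a new prediction value at $x_t$ with a small probability, and tries to assign almost every step to a value that is already open. By duality, this can fail only if there are many \emph{hard} steps, and a value opened at a hard step cannot be matched by an online average of later hard steps. Let $h_t(p)$ be the smallest $L^q$ error with which $p$ can be matched in this way. Then $h_t(x_t)=0$ while $x_t$ is still available, and $h_t(x_t)\ge\eps$ just afterwards. So every value opened at a hard step is a rise.

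\subsection{Proof Sketch of Theorem~\ref{thm:rises}}
Around a zero of $h_t$, take a symmetric convex cell on which $h_t\le r$, and keep it while $h_t=O(r)$ there. After rescaling, the process inside the cell is a gap process with parameter of order $\eps/r$. If $2^{O(d)}r^{-d/2}$ cells suffice in expectation, then recursion gives the exponent $d/2+O(d/\log(1/r))$.

To count the cells we look at slopes. For each slope $u$ we follow the minimum of a tilted version of $h_t^q$, and we start a new \emph{epoch} whenever this minimum has moved noticeably. Harmonic averaging shows that a fixed slope has $2^{O(d)}$ epochs when $r=d^{-1/(4q)}$. A small cell has a large set of approximate subgradients, and we show that it cannot die unless many slopes change epoch. Conversely, all cells charged to one epoch of one slope fit, with disjoint cores, into a set that is only $2^{O(d)}$ times larger than a single cell. Integrating over slopes gives the count.

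\section{Discussion}\label{sec:discuss}
\paragraph{The second-order term.} Our bounds match only to leading order in the dimension. The constants are large, so the upper bound improves on the grid only for very large $K$. It says nothing new about two outcomes, where the numerical value of the exponent is still unknown. The term $K/\log K$ has two sources: each scale loses a factor $2^{O(d)}$, and Lemma~\ref{lem:epochs} limits the ratio between scales to a power of $d$. We do not know whether the true exponent is $K/2+O_q(1)$.

\paragraph{Explicit forecasters.} Our forecaster comes from the minimax theorem, and we make no claim about its running time. An efficient forecaster with the same squared error would be of interest.

\section{Proof of Theorem~\ref{thm:rises}}\label{sec:proof}
In this section $C$ denotes a constant that depends only on $q$ and may change from line to line. Let $A^\circ$ be the polar of a set $A$, and let $\omega$ be the volume of the Euclidean unit ball. We use four classical facts; see~\cite{AGM15}.
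\begin{itemize}[nosep]
\item (Milman.) Every origin-symmetric convex body has an invertible linear image $B$ such that both $B$ and $B^\circ$ can be covered by $C^d$ Euclidean unit balls.
\item (Bourgain--Milman.) $\vol(M)\vol(M^\circ)\ge C^{-d}\omega^2$ for every origin-symmetric convex body $M$.
\item (Blaschke--Santal\'o.) $\vol(W)\vol((W-b)^\circ)\le\omega^2$ for every convex body $W$ with centroid $b$.
\item (Rogers--Shephard.) $\vol(W-W)\le4^d\vol(W)$ for every convex body $W$.
\end{itemize}
For a convex body $W$ with centroid $b$, we call $W'\coloneqq(W+b)/2$ its \emph{inner half}.

Let $r\coloneqq d^{-1/(4q)}$, with $d$ so large that $r\le1/12$. Fix $\eps\le r^q/q$ and an $\eps$-gap process. By monotone convergence we may assume that it has a finite time horizon. Choose coordinates as in Milman's theorem, and let $\Ell$ be the Euclidean unit ball. Put
\[
 g_t\coloneqq r\,(h_t/r)^q .
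\]
Each $g_t$ is convex with values in $[0,r^{1-q}]$. The sequence is a pointwise submartingale whose steps have size at most $q\eps r^{1-q}\le r$.

Cover $B$ by $C^d$ balls $c+\Ell$. We treat each ball separately, so fix $c$ and let $B_c\coloneqq B\cap(c+\Ell)$.

\subsection{Epochs}
For a slope $u\in\R^d$, define
\[
 F_t(x)\coloneqq g_t(x)+\tfrac12|x-c|^2,\qquad \varphi_t(u)\coloneqq\min_{x\in\Omega}\bigl(F_t(x)-u\cdot x\bigr).
\]
Split time into consecutive \emph{$u$-epochs}. A new one begins at the first time when $\varphi_t(u)$ differs by at least $r/2$ from its value at the beginning of the current one. Two values of $\varphi_t(u)$ in the same epoch differ by less than $r$.

\begin{lemma}\label{lem:epochs}
For every $u$, the expected number of $u$-epochs is at most $\exp(C\sqrt d\,r^{-2q})$, which is at most $C^d$.
\end{lemma}
The proof is in Appendix~\ref{app:epochs}.

\subsection{The Cell Scheme}
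A \emph{cell} is born at a time $s$ with a center $X\in B_c$ that satisfies $h_s(X)=0$. Its \emph{shape} is the origin-symmetric convex body
\[
 M\coloneqq\bigl\{v\in B/4:\ |v|^2\le r,\ g_s(X+v)\le r,\ g_s(X-v)\le r\bigr\}.
\]
Since $h_s$ is $2$-Lipschitz, $M\supseteq\frac r2(B\cap\Ell)$. We use local coordinates $v=x-X$ for points and $w=u-(X-c)$ for slopes. In them, set
\[
 G_t(v)\coloneqq g_t(X+v)+\tfrac12|v|^2,\qquad m_t(w)\coloneqq\min_{v\in\Omega-X}\bigl(G_t(v)-w\cdot v\bigr),\qquad W_0\coloneqq\{w: m_s(w)\ge-r\}.
\]
The function $m_t$ is concave and $W_0$ is a convex body. The difference $m_t(w)-\varphi_t(u)$ does not depend on $t$. We say that $w$ is \emph{unchanged} at time $t$ if $s$ and $t$ lie in the same $u$-epoch.

The cell \emph{dies} at the first time $\tau>s$ at which one of the following holds.
\begin{enumerate}[label=(\Alph*),nosep]
\item $g_\tau\ge5r$ somewhere on $X+M/2$.
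\item The slopes in $W_0'$ that are no longer unchanged have volume at least $4^{-d}\vol(W_0')$.
\end{enumerate}
It is \emph{alive} at times $s\le t<\tau$, and it may be alive at the horizon. Because the steps of $g_t$ are at most $r$,
\begin{equation}\label{eq:ceiling}
 g_t\le6r\quad\text{on }X+M/2\quad\text{for all } s\le t\le\tau .
\end{equation}

At each time $t$ the scheme first removes the cells that die. Then, as long as some zero of $h_t$ in $B_c$ lies in none of the sets $X+M/4$ of living cells, it creates a cell centered at such a zero. This stops after finitely many births, because all shapes contain a fixed neighborhood of the origin.

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:polar}
$rM^\circ\subseteq12(W_0-W_0)$. Consequently $\vol(W_0)\ge C^{-d}r^d\omega^2/\vol(M)$.
\end{lemma}
\begin{proof}
Let $S\coloneqq\{v\in\Omega-X:G_s(v)\le r/2\}$. Since $G_s$ is convex and $G_s(0)=0$, every $w\in\frac r2S^\circ$ satisfies $w\cdot v\le\max\{r/2,G_s(v)\}$ on $\Omega-X$. So $\frac r2S^\circ\subseteq W_0$. If $v\in S\cap(-S)$, then $v\in\frac32B$, and hence $v/6\in M$. Taking polars gives
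\[
 M^\circ\subseteq6\operatorname{conv}(S^\circ\cup-S^\circ)\subseteq6(S^\circ-S^\circ).
\]
This proves the inclusion. The volume bound follows from the Rogers--Shephard and Bourgain--Milman inequalities.
\end{proof}

Let $k\coloneqq20000$, and call $X+M/k$ the \emph{core} of the cell.

\begin{lemma}\label{lem:cores}
Cells that are alive at the same time have disjoint cores.
\end{lemma}
\begin{proof}
We first show that if a cell is alive at time $t$, then
\begin{equation}\label{eq:noflat}
 X\pm v\in\Omega,\quad g_t(X\pm v)\le6r,\quad |v|^2\le r\qquad\Longrightarrow\qquad v\in864M .
\end{equation}
An unchanged $w\in W_0'$ has $m_t(w)\ge-2r$, so $\pm w\cdot v\le G_t(\pm v)+2r\le9r$. Let $\ell$ be the length of the range of $w\cdot v$ over $W_0'$. Shrink $W_0'$ by the factor $1/4$ towards a maximizer of $w\cdot v$, and also towards a minimizer. Since (B) fails, each of the two copies contains an unchanged slope. Hence $\ell/2\le18r$, and the range of $w\cdot v$ over $W_0$ has length at most $72r$. Lemma~\ref{lem:polar} now gives $v\in(12\cdot72)M$.

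Next, let the cell $(Y,N)$ be born at time $t$ while $(X,M)$ is alive. Then $Y\notin X+M/4$. Suppose that $X+a/k=Y+b/k$ with $a\in M$ and $b\in N$. We have
\[
 X\pm b/4=\tfrac12(X-a/k)+\tfrac12(Y+b/k\pm b/2),
\]
which is the midpoint of a point of $X+M/2$ and a point of $Y+N$. By convexity, \eqref{eq:noflat} applies to $v=b/4$. So $Y-X=(a-b)/k\in(3457/k)M\subseteq M/4$, a contradiction.
\end{proof}

A \emph{witness} for a cell is a time $t\in\{s,\tau\}$ together with a convex body $W$ such that
\[
 m_t\ge-4r\text{ on }W,\qquad \vol(W)\ge C^{-d}r^d\omega^2/\vol(M).
\]
By Lemma~\ref{lem:polar}, $(s,W_0)$ is a witness.

\begin{lemma}\label{lem:death}
If a cell dies at time $\tau$ and (B) fails at that time, then it has a witness $(\tau,W)$ in which no slope is unchanged at time $\tau$.
\end{lemma}
\begin{proof}
By (A) there is $y\in M$ with $G_\tau(y/2)\ge5r$. Let $A$ be an affine function that supports $G_\tau$ at $y/2$. Then $A(0)\le6r$, so $A(y)=2A(y/2)-A(0)\ge4r$. If $A(0)<-4r$, multiply $A$ by $4r/|A(0)|$. It stays below $G_\tau$ because $G_\tau\ge0$. In both cases
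\[
 A\le G_\tau,\qquad A(0)\ge-4r,\qquad A(y)\ge4r .
\]
The convex set $W_1\coloneqq\{w\in W_0:m_\tau(w)\ge-2r\}$ contains every unchanged slope of $W_0'$, so $\vol(W_1)\ge2^{-d-1}\vol(W_0)$. For $w\in W_1$ put
\[
 A_w(v)\coloneqq\tfrac78A(v)+\tfrac18(w\cdot v-2r).
\]
Then $A_w\le G_\tau$ and $A_w(0)\ge-4r$. Also $G_s(\pm y)\le3r/2$, so $w\cdot y\ge-G_s(-y)-r\ge-5r/2$. This gives $A_w(y)\ge5r/2\ge G_s(y)+r$. The slope $\hat w$ of $A_w$ therefore satisfies $m_\tau(\hat w)\ge-4r$ and
\[
 m_\tau(\hat w)\ge A_w(y)-\hat w\cdot y\ge G_s(y)-\hat w\cdot y+r\ge m_s(\hat w)+r .
\]
Let $W$ be the set of these slopes. It is a translate of $W_1/8$.
\end{proof}

Define the set of near-minimizers
\[
 N_t(u)\coloneqq\{x\in\Omega:F_t(x)-u\cdot x\le\varphi_t(u)+23r\}.
\]
In the local coordinates of any cell, the condition reads $G_t(v)-w\cdot v\le m_t(w)+23r$.

\begin{lemma}\label{lem:witness}
Let $(t,W)$ be a witness for a cell, let $w\in W'$, and let $u=w+X-c$. Then:
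\begin{enumerate}[label=(\alph*),nosep]
\item $X+M/2\subseteq N_{t'}(u)$ for every $t'\in[s,\tau]$ in the same $u$-epoch as $t$;
\item $\vol(N_t(u))\le C^d\vol(M)$;
\item $u$ lies in the fixed set $C(B^\circ+\Ell)$, whose volume is at most $C^d\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $v\in M/2$. By~\eqref{eq:ceiling}, $G_{t'}(v)\le7r$ and $-w\cdot v\le G_t(-v)+4r\le11r$. Moreover $-m_{t'}(w)\le5r$. Add the three bounds.

(b) Let $b$ be the centroid of $W$, and let $X+v\in N_t(u)$. Since $m_t(w)\le G_t(0)\le6r$, we have $G_t(v)-w\cdot v\le29r$. For every $\tilde w\in W$ the slope $w+(\tilde w-b)/2$ lies in $W$. Hence
\[
 \tfrac12(\tilde w-b)\cdot v\le G_t(v)-w\cdot v+4r\le33r .
\]
So $v\in66r(W-b)^\circ$. By the Blaschke--Santal\'o inequality, this set has volume at most $(66r)^d\omega^2/\vol(W)\le C^d\vol(M)$.

(c) For $v\in\frac r4(B\cap\Ell)$ we have $h_t(X+v)\le h_t(X)+r/2\le7r$. Thus $w\cdot v\le G_t(v)+4r\le(7^q+5)r$, and so $w\in C(B\cap\Ell)^\circ\subseteq C(B^\circ+\Ell)$. Finally $X-c\in\Ell$, and $B^\circ$ is covered by $C^d$ translates of $\Ell$.
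\end{proof}

Part (c) is where the convexity of $h_t$ matters. Convexity of $g_t$ alone would only bound the slopes by $r^{1-q}$.

\subsection{Putting Everything Together}
\begin{lemma}\label{lem:count}
The expected number of cells ever born is at most $C^dr^{-d/2}$.
\end{lemma}
\begin{proof}
Fix $V>0$ and consider the cells with $V/2<\vol(M)\le V$. Each of them charges some pairs $(u,I)$, where $I$ is a $u$-epoch.

\emph{Birth charges.} Suppose that the cell is alive at the horizon, or that (B) holds when it dies. Use the witness $(s,W_0)$. Charge $(u,I)$ if $w\in W_0'$, $s\in I$, and the cell is alive at the last time of $I$. The charged slopes have volume at least $4^{-d}\vol(W_0')$.

\emph{Death charges.} Otherwise use the witness $(\tau,W)$ of Lemma~\ref{lem:death}. Charge $(u,I)$ if $w\in W'$ and $\tau\in I$. By that lemma, the cell was born before $I$ began.

In both cases the charged slopes have volume at least $C^{-d}r^d\omega^2/V$.

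We claim that a pair $(u,I)$ receives at most $C^d$ charges of each kind. Cells that make a birth charge to it are all alive at the last time of $I$; let $t^*$ be the latest of their births. Cells that make a death charge to it are all alive just before $I$; let $t^*$ be the earliest of their deaths. For either kind, the cores are disjoint by Lemma~\ref{lem:cores}. The time $t^*$ lies in $I$ and in the interval $[s,\tau]$ of each of these cells, so all cores lie in $N_{t^*}(u)$ by Lemma~\ref{lem:witness}(a). It is also the witness time of one of them, so $\vol(N_{t^*}(u))\le C^dV$ by Lemma~\ref{lem:witness}(b). Each core has volume at least $k^{-d}V/2$, and the claim follows.

Let $n_V$ be the number of cells under consideration. Integrate over $u$, using Lemma~\ref{lem:witness}(c) and Lemma~\ref{lem:epochs}, to get
\[
 \E[n_V]\cdot C^{-d}r^d\omega^2/V\le C^d\omega,\qquad\text{that is,}\qquad \E[n_V]\le C^d\,\frac{V}{r^d\omega}.
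\]
Every shape lies in $\sqrt r\,\Ell$. Summing over $V=2^{-i}r^{d/2}\omega$ for $i\ge0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rises}]
Run the scheme for each of the $C^d$ centers $c$. The expected total number of cells is at most $A\coloneqq C^dr^{-d/2}$.

Condition on the history up to the birth of a cell. Consider the functions $v\mapsto h_t(X+v)/(6r)$ on $M/2$, started at the birth and stopped at the death. By~\eqref{eq:ceiling} they take values in $[0,1]$. The death is a stopping time, so they form an $\eps/(6r)$-gap process with body $M/4$.

Take a longest sequence of rises of the original process. When a rise starts, its point lies in $X+M/4$ for some living cell, and we assign the rise to that cell. Either it is a rise of the cell's process, or the cell dies strictly between its two times. The second case occurs at most once per cell. Hence
\[
 J(\eps)\le A\bigl(J(\eps/(6r))+1\bigr)\qquad\text{for all }\eps\le r^q/q .
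\]
Iterate until the parameter exceeds $r^q/q$, and then apply~\eqref{eq:trivial}. This gives $J(\eps)=O(\eps^{-\alpha})$ with
\[
 \alpha=\frac{\log A}{\log(1/(6r))}=\frac{\frac d2\log(1/r)+d\log C}{\log(1/r)-\log6}=\frac d2+O_q\Bigl(\frac d{\log d}\Bigr).\qedhere
\]
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}
Let $\mathcal U$ be the set of pairs $(u,c)\in\R^d\times\R$ with $|u|,|c|\le q2^q$ such that $u\cdot x-c\le|x|^q$ whenever $|x|\le2$. It is compact and convex. On the cone $|b|\le2n$ we have
\begin{equation}\label{eq:dual}
 \Phi(b,n)=\max_{(u,c)\in\mathcal U}(u\cdot b-cn).
\end{equation}
So $\Phi$ is convex, subadditive and Lipschitz there.

\paragraph{The merging game.} Fix $\rho\in(0,1)$. At each step $s\le T$:
\begin{enumerate}[nosep]
\item Nature reveals a point $x_s$ of the unit ball and a weight $w_s\in[0,1]$, both from fixed finite sets.
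\item The player picks $Q_{st}\ge0$ for the open bins $t<s$, with $\sum_tQ_{st}\le1$.
\item A fresh public coin opens bin $s$ with probability $\rho$.
\end{enumerate}
With $b_t\coloneqq\sum_sQ_{st}w_s(x_s-x_t)$ and $m_t\coloneqq\sum_sQ_{st}w_s$, the player's cost is
\[
 \sum_s\Bigl(1-\sum_tQ_{st}\Bigr)+\sum_t\Phi(b_t,m_t).
\]
A strategy of nature is a random map from past coins to pairs $(x_s,w_s)$.

\begin{lemma}\label{lem:merge}
For $\eps\le1/6$, the player has a deterministic strategy whose expected cost is at most $2(12\eps)^qT+J(\eps)/\rho$ against every strategy of nature.
\end{lemma}
\begin{proof}
The player's strategies form a compact convex set on which the expected cost is convex and continuous. By the minimax theorem we may fix nature's strategy. The law of the points, weights and coins then does not depend on the player. By~\eqref{eq:dual} and a second use of the minimax theorem, we may also fix tests $(u_t,c_t)\in\mathcal U$ that depend on this whole history, and replace $\Phi(b_t,m_t)$ by $u_t\cdot b_t-c_tm_t$.

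Let $\F_s$ be the history just before the coin of step $s$, and $\F_s^+$ the history just after it. Put $\theta\coloneqq2(12\eps)^q$. Call step $s$ \emph{hard} if
\[
 \E[u_t\cdot(x_s-x_t)-c_t\mid\F_s]>\theta\quad\text{for every open bin }t<s .
\]
At a hard step the player assigns nothing. At any other step it puts mass one on a bin that violates the inequality. Its expected cost is at most $\theta T$ plus the expected number of hard steps. So it suffices to show that the expected number of hard steps at which a bin opens is at most $J(\eps)$.

A \emph{plan} at $\F_s$ is a family of $\F_i$-measurable weights $\mu_i\ge0$ on the hard steps $i\ge s$, with $\sum_i\mu_i\le1$. A plan at $\F_s^+$ uses only steps $i>s$. For $\mathcal G\in\{\F_s,\F_s^+\}$ and $|p|\le2$, define
\[
 \mathcal L(\mu,p)\coloneqq\Bigl|\sum_i\mu_ix_i-p\Bigr|+1-\sum_i\mu_i,\qquad
 h_{\mathcal G}(p)\coloneqq\frac13\min_\mu\E[\mathcal L(\mu,p)^q\mid\mathcal G]^{1/q}.
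\]
The zero plan shows that $h_{\mathcal G}\le1$. Since $\mathcal L$ is nonnegative and jointly convex, Minkowski's inequality shows that $h_{\mathcal G}$ is convex. A later plan is also an earlier plan, so $h_{\mathcal G}(p)^q$ is a submartingale along $\F_1,\F_1^+,\F_2,\dots$

If $s$ is hard, then $h_{\F_s}(x_s)=0$. Suppose that bin $s$ opens. Take an optimal plan for $x_s$ at $\F_s^+$, and let $n=\sum_i\mu_i$ and $b=\sum_i\mu_i(x_i-x_s)$. Then $|b|\le\mathcal L$ and $1-n\le\mathcal L$. Considering $n\ge1/2$ and $n<1/2$ separately gives $\Phi(b,n)\le4^q\mathcal L^q$. The plan uses only hard steps, so conditionally on $\F_s^+$,
\[
 \theta(1-\E\mathcal L)\le\theta\,\E n\le\E[u_s\cdot b-c_sn]\le4^q\,\E\mathcal L^q .
\]
If $h_{\F_s^+}(x_s)<\eps$, the left side would be at least $\theta/2$ and the right side less than $\theta/2$. Therefore each hard step at which a bin opens gives a rise.

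It remains to enforce condition (ii) by inserting intermediate steps. For convex functions $f_i$ with values in $[0,1]$ and a probability vector $\lambda$, the function $(\sum_i\lambda_if_i^q)^{1/q}$ is convex with values in $[0,1]$. Moving mass at most $\eps^q$ within $\lambda$ changes it by at most $\eps$. Replace each step of the process by two stages. First raise $h^q$ linearly, in small increments, to the conditional mean of its next value. Then let $\lambda$ be the conditional law of the next atom of the filtration. Repeatedly take the first two positive coordinates of $\lambda$, and move mass $\min\{\eps^q,\lambda_i,\lambda_j\}$ between them in a uniformly random direction. This martingale reaches a vertex almost surely, and the vertex has the original law. The result is an $\eps$-gap process that contains all the rises above.
\end{proof}

\paragraph{Calibration.} Let $K=d$, and restrict predictions to a finite $(1/T)$-net of the simplex. By the minimax theorem we may fix the adversary, so that the forecaster knows the conditional mean of $y(s)$. It rounds this mean to a net point $x_s$, and runs the strategy of Lemma~\ref{lem:merge} with $w_s=1$ and its own coins. With probability $Q_{st}$ it selects bin $t$ and predicts $x_t$. With the remaining probability it predicts arbitrarily. Once all other randomness is fixed, $x_s$ is a function of the past coins, so the lemma applies.

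Let $\hat m_t$ be the number of steps that select bin $t$, and let $\hat b_t$ be the sum of $y(s)-x_t$ over them. By subadditivity, $\Cal_q(T)$ is at most $\sum_t\Phi(\hat b_t,\hat m_t)$ plus $2^q$ for each step that selects no bin. Up to rounding errors of total size $O(1)$, the difference $(\hat b_t,\hat m_t)-(b_t,m_t)$ is a martingale $Z_t$. It vanishes for unopened bins, and $\sum_t\E|Z_t|^2=O(T)$. The expected number of open bins is $\rho T$, so Cauchy--Schwarz gives $\E\sum_t|Z_t|=O(\sqrt\rho\,T)$. Since $\Phi$ is Lipschitz,
\begin{equation}\label{eq:final}
 \E\,\Cal_q(T)=O\bigl(\eps^qT+J(\eps)/\rho+\sqrt\rho\,T+1\bigr).
\end{equation}
Take $\rho=\eps^{2q}$ and $\eps=T^{-1/(\alpha+3q)}$.

\paragraph{Swap regret.} Rounding the rewards to a finite $(1/T)$-net changes the regret by $O(1)$. Restrict the actions to a finite $(1/T)$-net of the unit sphere, and fix the adversary as before. Write the conditional mean of $y(s)$ as $w_sx_s$, up to an error $O(1/T)$, with $x_s$ in this net and $w_s\in[0,1]$ a multiple of $1/T$. Play $x_t$ with probability $Q_{st}$, and play arbitrarily with the remaining probability.

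Up to martingale and rounding terms bounded as above, the rewards in bin $t$ sum to $m_tx_t+b_t$. The map $S\mapsto|S|-x_t\cdot S$ is subadditive and $2$-Lipschitz. Since $|x_t|=1$, concavity of the square root gives, for $m_t>0$,
\[
 |m_tx_t+b_t|-x_t\cdot(m_tx_t+b_t)\le\frac{|b_t|^2}{2m_t}.
\]
So the expected swap regret obeys~\eqref{eq:final} with $q=2$. \qed

\section{Proof of Lemma~\ref{lem:epochs}}\label{app:epochs}
Let $\Lambda\coloneqq r^{1-q}$ and $\eta\coloneqq r/4$. Let $\psi(x)$ be $\frac12|x-c|^2-u\cdot x$ minus its minimum on $\Omega$. Up to a constant, $\varphi_t(u)$ equals $\phi_t\coloneqq\min_\Omega(g_t+\psi)\in[0,\Lambda]$. Between the beginnings of consecutive epochs, $\phi_t$ crosses one of the at most $\Lambda/\eta$ intervals $[a,a+\eta]\subseteq[0,\Lambda]$ with $a\in\eta\mathbb Z$. So it suffices to bound the expected number of upcrossings of one such interval by $\exp(C\sqrt d(\Lambda/\eta)^2)$.

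\paragraph{Affine martingales.} A \emph{tangent} is an affine function that supports some $g_t$ at a point of $\Omega$. Its values on $\Omega$ lie in $[-6\Lambda,\Lambda]$. We claim that a tangent $A_t$ of $g_t$ extends to a martingale of affine functions $(A_s)_{s\ge t}$ with $A_s\le g_s$ on $\Omega$ and increments at most $7\Lambda$ on $\Omega$.

Write $\E_s$ for conditional expectation at time $s$. Given $A_s$, let $x^*$ minimize the nonnegative function $\E_sg_{s+1}-A_s$ on $\Omega$. By first-order optimality and the sum rule for subgradients, there is a tangent $R$ of $g_{s+1}$ at $x^*$ such that $\E_sR-A_s$ is also minimized on $\Omega$ at $x^*$. Thus $\E_sR\ge A_s$ on $\Omega$, and $A_{s+1}\coloneqq A_s+R-\E_sR$ has the required properties.

The martingale $\Lambda-A_s(0)$ is nonnegative and starts at a value at most $7\Lambda$. Freeze $A_s$ when it reaches $\Gamma\coloneqq28\Lambda^2/\eta$. This happens with probability at most $\eta/(4\Lambda)$. Frozen or not, $A_s\le\Lambda$ on the symmetric set $\Omega$. So the slope of $A_s$ has dual norm at most $\Lambda-A_s(0)\le2\Gamma$.

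\paragraph{Harmonic averages.} Let $\sigma_1<\tau_1<\sigma_2<\cdots$ be the successive first times with $\phi_{\sigma_i}\le a$ and $\phi_{\tau_i}\ge a+\eta$. Let $x_i$ attain $\phi_{\sigma_i}$, or minimize $\psi$ if $\sigma_i=\infty$. Put $z_i\coloneqq\psi(x_i)\in[0,\Lambda]$. Fix $n$, let $H\coloneqq\sum_{j\le n}1/j$, and let $\delta\coloneqq\Pr[\sigma_{3n}=\infty]$. For $n<i\le2n$ define
\[
 x_i^\pm\coloneqq\frac1H\sum_{j=1}^n\frac{x_{i\pm j}}j,\qquad z_i^\pm\coloneqq\frac1H\sum_{j=1}^n\frac{z_{i\pm j}}j .
\]
The classical bound $|\sum_{j\le n}\sin(j\vartheta)/j|\le2$ shows that the convolution $x\mapsto x^+-x^-$ has norm at most $4/H$ on square-summable sequences in a Hilbert space. By John's theorem, $\|\cdot\|$ is within a factor $\sqrt d$ of a Euclidean norm. Applying this to the first $3n$ terms gives
\begin{equation}\label{eq:hilbert}
 \frac1n\sum_{i=n+1}^{2n}\|x_i^+-x_i^-\|\le\frac{11\sqrt d}H,\qquad \frac1n\sum_{i=n+1}^{2n}|z_i^+-z_i^-|\le\frac{7\Lambda}H .
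\end{equation}

At time $\tau_i$, start an affine martingale from a tangent of $g_{\tau_i}$ at $x_i^-$, and let $A^i$ be its final value. If $\tau_i=\infty$, let $A^i=0$. The point $x_i^-$ is known at time $\tau_i$, and $z_i^-\ge\psi(x_i^-)$. Hence
\[
 \E[A^i(x_i^-)+z_i^-]\ge(a+\eta)(1-\delta)\ge a+\eta-\Lambda\delta .
\]
For $i<j\le3n$, apply optional stopping at $\sigma_j$. If $\sigma_j<\infty$ and the martingale is not yet frozen, its value at $x_j$ plus $z_j$ is at most $\phi_{\sigma_j}\le a$. In all other cases this sum is at most $a+\Lambda$. Hence
\[
 \E[A^i(x_i^+)+z_i^+]\le a+\Lambda\delta+\eta/4 .
\]
Subtract, average over $i$, and use~\eqref{eq:hilbert}:
\[
 \tfrac34\eta-2\Lambda\delta\le(22\Gamma\sqrt d+7\Lambda)/H .
\]
For a suitable $n\le\exp(C\sqrt d(\Lambda/\eta)^2)$ the right side is at most $\eta/2$, and so $\delta\ge\eta/(8\Lambda)$. The same bound holds conditionally after any stopping time. Therefore the expected number of upcrossings is at most $24n\Lambda/\eta$. \qed

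\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Here constants depend only on $K$. We may assume that the forecaster is deterministic. Let $D\coloneqq K-2$. Give a probability vector $p$ the coordinates
\[
 x(p)\coloneqq8K(p_1,\dots,p_D),\qquad z(p)\coloneqq8K(p_{K-1}-1/4),
\]
and put $\zeta(p)\coloneqq z(p)-|x(p)|^2$. For $\xi\in[0,1]^D$, let $\mu(\xi)$ be the probability vector with $x=\xi$ and $z=|\xi|^2$. Its last two entries are at least $1/4$.

A \emph{test} for $p$ is a pair $U=(\alpha,v)\in\R\times\R^D$. It defines
\[
 \ell_{p,U}(y)\coloneqq\alpha\bigl[z(y)-z(p)-2x(p)\cdot(x(y)-x(p))\bigr]+v\cdot(x(y)-x(p)),
\]
which is a linear function of $y-p$ with norm $O(|U|)$. Its mean under $y\sim\mu(\xi)$ is
\[
 \gain_p(U,\xi)\coloneqq\alpha\bigl(|\xi-x(p)|^2-\zeta(p)\bigr)+v\cdot(\xi-x(p)).
\]
For every $p$ we will build a bounded martingale of tests that earns a positive amount at every step.

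\paragraph{The tree.} Let $L$ be large, and put $s_j\coloneqq((1-1/L)/2)^j$, so that $s_L=\Theta(2^{-L})$. The root is $[0,1]^D$. The children of a level-$j$ cube are its $2^D$ corner cubes of side $s_{j+1}$. Distinct level-$j$ cubes are at distance at least $s_{j-1}/L$. We identify the level-$L$ cubes, or \emph{leaves}, with their centers and list them in depth-first order.

Every $p$ is \emph{near} the root. It is near a cube of level $j\ge1$ if $x(p)$ is within distance $s_j$ of that cube. Nearness passes to ancestors, and $p$ is near at most $4^D$ cubes of each level. Let $b\coloneqq(\sqrt D+1)^2$. Let $\dep(p)$ be the least $j\in[1,L]$ with $|\zeta(p)|\ge2bs_j^2$. If there is none, call $p$ \emph{fine} and set $\dep(p)\coloneqq L$.

Suppose that $p$ is near the level-$j$ ancestor of a leaf $\xi$. If $j\ge1$, then $|\xi-x(p)|^2\le bs_j^2$. So there is a constant $C_0$ with
\begin{equation}\label{eq:near}
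 \bigl||\xi-x(p)|^2-\zeta(p)\bigr|\le C_0s_j^2\qquad\text{if }j<\dep(p)\text{ or $p$ is fine.}
\end{equation}
Set $a\coloneqq3+4^D$, $\eta\coloneqq(aC_0+1)s_L^2$ and $m\coloneqq\lfloor1/(128\eta^2)\rfloor$. Let $k$ be the least integer with $2^k\ge C_1L^2$, for a large constant $C_1$, and let $\pi\coloneqq2^{-Dk}/(2L)$.

\paragraph{The adversary.} The adversary starts at the first leaf. At a leaf $\xi$ it draws independent outcomes from $\mu=\mu(\xi)$, and keeps the sum $\vartheta$ of the centered increments
\[
 \eta\bigl(y_{K-1}/\mu_{K-1}-y_K/\mu_K\bigr),
\]
which have size at most $4\eta$. It leaves after $m$ steps, or as soon as $|\vartheta|\ge1/2$. So $|\vartheta|\le1$ always, and by Kolmogorov's inequality the expected stay is at least $m/2$.

On leaving $\xi$, the next leaf $\xi'$ becomes the \emph{candidate}. Let $j$ be the first level at which the ancestors of $\xi$ and $\xi'$ differ. With probability $1-\pi$ the adversary accepts the candidate and moves to it. Otherwise it \emph{abandons} the ancestor of $\xi$ at level $\max\{j-k,0\}$, takes the first leaf after that cube as the new candidate, and repeats this rule. It stops when there is no candidate.

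A candidate is the first leaf of its level-$j$ cube, and no leaf is a candidate twice. So each cube is at risk of being abandoned at most $2^{Dk}$ times, and each leaf is visited with probability at least $1-L2^{Dk}\pi=1/2$. The adversary therefore runs for at most $2^{DL}m$ steps, and for at least $2^{DL}m/4$ steps in expectation.

\paragraph{The tests.} For a leaf $\xi$, let $j$ be the first level at which $p$ is not near the ancestor of $\xi$. If $j$ exists and $j\le\dep(p)$, let $v_p(\xi)$ have length $H_j\coloneqq(16aC_0+1)s_j$ and point from $x(p)$ towards the closest point of that ancestor. Otherwise let $v_p(\xi)\coloneqq0$.

The test of $p$ is $U_p=W_p+Z_p$, where $W_p=(\alpha_p,v_p(\xi))$ and $\xi$ is the current leaf. Initially $Z_p=0$, and $\alpha_p=-2$ if $\zeta(p)>0$ and $\alpha_p=2$ otherwise. Let $\beta\coloneqq1/(8^DL)$. There are two kinds of update.
\begin{itemize}[nosep]
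\item If $p$ is fine and near the current leaf, each increment of $\vartheta$ is added to $\alpha_p$.
\item For a candidate $\xi'$, let $\delta_p\coloneqq(-\beta,v_p(\xi')-v_p(\xi))$ if $v_p(\xi')\ne v_p(\xi)$, and $\delta_p\coloneqq0$ otherwise. On acceptance add $\delta_p$ to $W_p$. On rejection add $-\frac{1-\pi}{\pi}\delta_p$ to $Z_p$.
\end{itemize}
Both have mean zero, so $U_p$ is a martingale.

Suppose that $\delta_p\ne0$ for a candidate whose ancestors first differ from those of $\xi$ at level $j$. Then $p$ is near the common ancestor at level $j-1$, we have $j\le\dep(p)$, and $|v_p(\xi')-v_p(\xi)|\le2H_j$. In particular this happens for at most $8^DL$ candidates. It follows that $|\alpha_p|\le a$ and $|U_p|=O(L/\pi)=L^{O(1)}$. If $p$ is not fine, then $\alpha_p$ keeps its sign and $|\alpha_p|\ge1$.

\paragraph{The gain of $Z_p$ is nonnegative.} Consider a rejection with $\delta_p\ne0$. If $j\le k$, the adversary stops. Otherwise every later leaf $\xi''$ lies outside the abandoned cube, so
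\[
 \varrho\coloneqq|\xi''-x(p)|\ge s_{j-k-1}/L-s_{j-1}\ge(2^k/L-1)s_{j-1}.
\]
Also $|\zeta(p)|<2bs_{j-1}^2$, because $1\le j-1<\dep(p)$. For large $C_1$ we get
\[
 \gain_p(-\delta_p,\xi'')\ge\beta(\varrho^2-2bs_{j-1}^2)-2H_j\varrho\ge0 .
\]

\paragraph{Each step earns $s_L^2$.} Suppose that the forecaster predicts $p$ while the adversary is at $\xi$. There are three cases.
\begin{itemize}[nosep]
\item If $v_p(\xi)\neq0$ has length $H_j$, then $v_p(\xi)\cdot(\xi-x(p))\ge H_js_j$. By~\eqref{eq:near} at level $j-1$ and $s_{j-1}\le4s_j$, the gain of $W_p$ is at least $s_j^2\ge s_L^2$.
\item If $v_p(\xi)=0$ and $p$ is not fine, then $|\xi-x(p)|^2\le|\zeta(p)|/2$. The gain of $W_p$ is at least $|\zeta(p)|/2\ge s_L^2$.
\item If $v_p(\xi)=0$ and $p$ is fine, then $p$ is near $\xi$, and the gain of $W_p$ is at least $-aC_0s_L^2$. The update of $\alpha_p$ at this step adds $\eta\,(z(e_{K-1})-z(e_K))\ge\eta$ to the expectation of $\ell_{p,U_p}(y)$.
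\end{itemize}
In every case, the test just after the step has conditional expected value at least $s_L^2$ on that step's outcome. By the martingale property, the same holds for the final test $U_p^*$. When the adversary stops, we therefore have
\[
 L^{O(1)}\,\E\,\Cal_1\ \ge\ \E\sum_t\ell_{p(t),U^*_{p(t)}}(y(t))\ \ge\ s_L^2\,2^{DL}m/4 .
\]
Choose the largest $L$ with $2^{DL}m\le T$. Then $T=\Theta(2^{(K+2)L})$, and the right side is $\Omega(T^{1-2/(K+2)})$.

\paragraph{Early stopping.} After it stops, the adversary picks $i$ uniformly from $\{1,\dots,K\}$ and outputs $e_i$ until time $T$. The quantity $\sum_p\max\{(\Delta_p)_i,0\}$ is a lower bound on $\Cal_1$ and cannot decrease during these steps. The entries of each $\Delta_p$ sum to zero, so at the stopping time its average over $i$ is at least $\Cal_1/(2K)$. This proves the proposition. \qed

\end{document}
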